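\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\numberwithin{equation}{section}

\newcommand{\Lb}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\wt}{\widetilde}
\newcommand{\cl}{{\rm cl}}

\begin{document}

\title[A DIRECT PROOF OF TWO VECTOR MAXIMAL PRINCIPLES]
{A DIRECT PROOF OF TWO NONLINEAR\\ VECTOR MAXIMAL PRINCIPLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given for the two maximality theorems in product spaces
due to Turinici [arXiv:1005.2040]. Both concern a set that is bounded below
with respect to a cone and whose ascending Cauchy sequences have upper bounds.
In the first the cone is Archimedean; the second is restricted to points of
finite gauge. A single recursion, in which a lower bound is raised step by
step until it fails, proves both under their original hypotheses. It uses no
ordering principle, no Cauchy lemma for general ascending sequences, and no
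additivity property of gauge functions.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X,d)$ be a metric space, $Y$ a real vector space, and $K\subseteq H$
two convex cones of $Y$ (containing $0$). Each of the cones $L\in\{K,H\}$
gives a quasi-order
\begin{itemize}
\item[(a01)] $y_1\le_L y_2$ iff $y_2-y_1\in L$.
\end{itemize}
Fix a map $\Lb:R_+\to K$, where $R_+=[0,\infty[$, such that
\begin{itemize}
\item[(a02)] $\Lb(0)=0$, and $\Lb(\tau)-\Lb(t)\in K\setminus(-H)$ for $\tau>t\ge0$
\item[(a03)] $\Lb(s+t)\le_K\Lb(s)+\Lb(t)$ for $s,t\in R_+$.
\end{itemize}
With it, compare the points of $X\times Y$ by
\begin{itemize}
\item[(a04)] $(x_1,y_1)\succeq(x_2,y_2)$ iff $\Lb(d(x_1,x_2))\le_K y_1-y_2$.
\end{itemize}
Given $A\subseteq X\times Y$ and $(x_0,y_0)\in A$, one looks for
$(\bar x,\bar y)\in A$ satisfying
\begin{equation}\label{101}
(x_0,y_0)\succeq(\bar x,\bar y),
\end{equation}
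\begin{equation}\label{102}
(\bar x,\bar y)\succeq(x',y')\in A\ \Longrightarrow\ x'=\bar x.
\end{equation}

For $Y$ locally convex, $H=\cl(K)$ and $\Lb$ linear, such points were
obtained in 2000 by Goepfert, Tammer and Z\u{a}linescu \cite{gtz}, under
boundedness and completeness assumptions. Their theorem contains Ekeland's
variational principle \cite{ekeland}. Turinici removed the topology of $Y$ in
2002 \cite{tur02}, and the linearity of $\Lb$ in 2010 \cite{tur10}. The latter
paper has two main results. The first \cite[Theorem 2]{tur10} takes $H$
Archimedean. Its proof shows that all ascending sequences are Cauchy, and then
invokes a semimetric form \cite{tur89} of the Brezis--Browder principle
\cite{bb}. The second \cite[Theorem 3]{tur10} assumes instead that a certain
gauge of $y_0$ is finite. Its proof combines the Brezis--Browder principle
with the super-additivity of that gauge. Later abstract principles for such
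problems, with direct proofs, are due to Qiu \cite{qiu} and to Hamel and
Z\u{a}linescu \cite{hz}.

The purpose of this note is to obtain both results of \cite{tur10} from one
elementary step. Raise a lower bound by increments of at most $\Lb(1/n)$ until
some point violates it. No successor of that point can then lie at distance
$1/n$ or more from it, and this one estimate yields both the Cauchy property
and maximality. Notation is fixed in Section 2. The Archimedean case is proved
in Section 3, and the other case in Section 4. In Section 5 the argument is
compared with earlier ones, and the boundedness assumption is relaxed.

The outline, through nested sections of shrinking diameter, is classical; see
\cite{ekeland}, \cite{gtz}, and Dancs, Heged\"us and Medvegyev \cite{dhm}. The
points selected are approximate minima in the sense of N\'emeth \cite{nemeth},
and their selection is a discrete counterpart of the usual choice of a point
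that nearly minimizes a scalar function. Our contribution is the observation
that, in this discrete form, the selection makes all the auxiliary results
unnecessary.

\section{Preliminaries}

The relation $(\succeq)$ is reflexive because $\Lb(0)=0$. It is transitive
because (a02) and (a03) give
$$
\Lb(d(x_1,x_3))\le_K\Lb(d(x_1,x_2)+d(x_2,x_3))
\le_K\Lb(d(x_1,x_2))+\Lb(d(x_2,x_3)).
$$
So the {\it sections} $S(a)=\{b\in A;\ a\succeq b\}$, $a\in A$, satisfy
$a\in S(a)$, and $S(b)\subseteq S(a)$ for $b\in S(a)$.

A sequence of points $a_n=(x_n,y_n)$ of $A$ is {\it ascending} if
$a_n\succeq a_{n+1}$ for all $n$. It is {\it Cauchy} if $(x_n)$ is $d$-Cauchy
(this is called $e$-Cauchy in \cite{tur10}). An {\it upper bound} of it in $A$
is a point belonging to every $S(a_n)$.

We write $P_Y$ for the projection onto $Y$. From now on $(\le)$ means
$(\le_H)$, and lower bounds in $Y$ refer to this quasi-order. As
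$K\subseteq H$, the map $\Lb$ is increasing and sub-additive for $(\le)$, and
\begin{equation}\label{201}
(x,y)\succeq(x',y')\ \Longrightarrow\ y'\le y'+\Lb(d(x,x'))\le y.
\end{equation}

\section{Main result (Archimedean case)}

In addition to the standing conditions (a02) and (a03), the hypotheses of
\cite[Theorem 2]{tur10} are
\begin{itemize}
\item[(c01)] $P_Y(A)$ has a lower bound $\wt y\in Y$
\item[(c02)] $H$ is {\it Archimedean}: if $h,v\in H$ and $\tau h\le v$ for all
$\tau>0$, then $h\in -H$
\item[(c03)] every ascending Cauchy sequence in $A$ has an upper bound in $A$.
\end{itemize}

\begin{theorem}\label{t1}
Under {\rm (c01)--(c03)}, every $a_0=(x_0,y_0)\in A$ admits a point
$(\bar x,\bar y)\in A$ satisfying \eqref{101} and \eqref{102}.
\end{theorem}

\begin{proof}
We choose points $a_n=(x_n,y_n)\in S(a_{n-1})$ recursively. At stage $n\ge1$,
put $z_q=\wt y+q\Lb(1/n)$ for $q=0,1,2,\dots$ Then
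\begin{equation}\label{301}
\begin{gathered}
z_0\text{ is a lower bound of }P_Y(A),\\
z_{q+1}\le z_q+\Lb(1/n)\text{ for all }q,\qquad
z_p\not\le y_0\text{ for some }p.
\end{gathered}
\end{equation}
Indeed, if the last assertion failed, we would have
$\tau\Lb(1/n)\le\lceil\tau\rceil\Lb(1/n)\le y_0-\wt y$ for all $\tau>0$; so
$\Lb(1/n)\in-H$ by (c02), against (a02).

The set $P_Y(S(a_{n-1}))$ has $z_0$ as a lower bound, but not $z_p$, since it
contains $y_{n-1}\le y_0$. Hence, for some $q$, $z_q$ is a lower bound of this
set and $z_{q+1}$ is not. Take for $a_n$ a point of $S(a_{n-1})$ that
witnesses the failure. Thus
\begin{equation}\label{302}
z_{q+1}\not\le y_n,\qquad\text{while } z_q\le y\ \text{ for all }(x,y)\in S(a_n).
\end{equation}
It follows that
\begin{equation}\label{303}
d(x_n,x)<1/n\quad\text{for all }(x,y)\in S(a_n),
\end{equation}
because $d(x_n,x)\ge1/n$ would give, by \eqref{201},
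$$
z_{q+1}\le z_q+\Lb(1/n)\le y+\Lb(d(x_n,x))\le y_n.
$$

By \eqref{303}, $d(x_n,x_m)<1/n$ for $m\ge n\ge1$. So the ascending sequence
$(a_n)$ is Cauchy, and (c03) gives it an upper bound $(\bar x,\bar y)\in A$.
In particular, \eqref{101} holds. If $(\bar x,\bar y)\succeq(x',y')\in A$, both
points lie in every $S(a_n)$. Hence $d(\bar x,x')<2/n$ for all $n\ge1$, which
is \eqref{102}.
\end{proof}

\section{The non-Archimedean case}

We now drop (c02). As in \cite[Section 5]{tur10}, the lower bound is
normalized to $\wt y=0$:
\begin{itemize}
\item[(d01)] $P_Y(A)\subseteq H$.
\end{itemize}
Define the {\it gauge} of $y\in H$, and the part of $A$ where it is finite, by
$$
\ga(y)=\sup\{s\in R_+;\ \Lb(s)\le y\},\qquad
D=\{(x,y)\in A;\ \ga(y)<\infty\}.
$$
(In \cite{tur10}, $D$ is written ${\rm Dom}(\Phi)$.) Condition (c03) is
weakened to
\begin{itemize}
\item[(d02)] every ascending Cauchy sequence in $D$ has an upper bound in $A$.
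\end{itemize}
The next statement is \cite[Theorem 3]{tur10}. It needs only another choice of
the points $z_q$.

\begin{theorem}\label{t2}
Under {\rm (d01)} and {\rm (d02)}, every $a_0=(x_0,y_0)\in D$ admits a point
$(\bar x,\bar y)\in D$ satisfying \eqref{101} and
\begin{equation}\label{401}
(\bar x,\bar y)\succeq(x',y')\in A\ \Longrightarrow\
x'=\bar x\ \text{ and }\ \ga(y')=\ga(\bar y).
\end{equation}
\end{theorem}

\begin{proof}
At stage $n$, put $z_q=\Lb(q/n)$. The three assertions in \eqref{301} hold by
(d01), by (a03), and by taking $p>n\ga(y_0)$, respectively. The recursion of
Section 3 used nothing else about $(z_q)$. It therefore gives an ascending
Cauchy sequence $(a_n)$ with \eqref{302} and \eqref{303}, where $q$ depends on
$n$.

Let $(x,y)\in S(a_n)$. By \eqref{302} and $y\le y_n$, we have $\Lb(q/n)\le y$
and $\Lb((q+1)/n)\not\le y$. Since $\Lb$ is increasing,
\begin{equation}\label{402}
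q/n\le\ga(y)\le(q+1)/n\quad\text{for all }(x,y)\in S(a_n).
\end{equation}
In particular, $S(a_n)\subseteq D$ for $n\ge1$. By (d02), $(a_n)$ has an upper
bound $(\bar x,\bar y)$, which lies in $D$ and satisfies \eqref{101}. If
$(\bar x,\bar y)\succeq(x',y')\in A$, both points lie in every $S(a_n)$. So
$d(\bar x,x')<2/n$ and $|\ga(\bar y)-\ga(y')|\le1/n$ for all $n\ge1$, which is
\eqref{401}.
\end{proof}

\section{Further aspects}

{\bf (A)} The shortest earlier route to Theorem \ref{t1} known to us combines
\cite[Lemma 1]{tur10} with the alternative proof of \cite[Theorem 3.7]{hz}.
It makes two infinite constructions. The first extracts a subsequence with
steps bounded away from zero and sums the resulting inequalities, to show that
every ascending sequence is Cauchy. The second chooses steps whose length
nearly attains a truncated supremum; the Cauchy property is then used to show
that the sections shrink. In Section 3 the sections shrink by construction, so
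the subsequence, the summation and the suprema all disappear.

That route also does not give the equality of gauges in \eqref{401}. For this,
\cite{tur10} proves that $\ga$ is super-additive and that $\ga(\Lb(t))=t$, and
then applies the Brezis--Browder principle. Here the equality is read off from
\eqref{302}. Qiu \cite[Theorem 2.1 and Corollary 3.4]{qiu} checks the Cauchy
property only for specially chosen sequences, as we do. His method, however,
needs a monotone scalar function, together with separate verifications of its
strict monotonicity and of the Cauchy property.

\smallskip
{\bf (B)} It is pointed out in \cite[Section 6]{tur10} that the theorems above
do not cover the quasi-bounded sets considered by Bao and Mordukhovich
\cite{bm}. The recursion adapts to these, if one raises a set in place of a
point. Consider the condition
\begin{itemize}
\item[(e01)] $y_0\notin P_Y(A)+p\Lb(1)+K$ for some integer $p\ge1$.
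\end{itemize}
For linear $\Lb$, assumptions of this kind are known; see
\cite[Corollary 3.6]{qiu}.

\begin{theorem}\label{t3}
If {\rm (c03)} holds and $a_0=(x_0,y_0)\in A$ satisfies {\rm (e01)}, then some
$(\bar x,\bar y)\in A$ satisfies \eqref{101} and \eqref{102}.
\end{theorem}

\begin{proof}
At stage $n$, put $U_q=P_Y(A)+q\Lb(1/n)+K$. The set $P_Y(S(a_{n-1}))$ is
contained in $U_0$. It is not contained in $U_{np}$, by (e01) and the
relations $y_{n-1}\le_K y_0$ and $\Lb(1)\le_K n\Lb(1/n)$. Take $q$ such that
it is contained in $U_q$ but not in $U_{q+1}$, and choose
$a_n=(x_n,y_n)\in S(a_{n-1})$ with $y_n\notin U_{q+1}$. A point
$(x,y)\in S(a_n)$ with $d(x_n,x)\ge1/n$ would give
$y_n\in y+\Lb(1/n)+K\subseteq U_{q+1}$. So \eqref{303} holds, and the last
paragraph of the proof of Theorem \ref{t1} applies.
\end{proof}

In particular, let $Y$ be a topological vector space and
$\Lb(1)\notin-\cl(K)$. Suppose that $P_Y(A)$ is {\it quasi-bounded}, that is,
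$P_Y(A)\subseteq B+K$ for a bounded set $B$. Then (e01) holds for every $y_0$.
Otherwise we could write $y_0=b_p+p\Lb(1)+k_p$ with $b_p\in B$ and $k_p\in K$
for all $p\ge1$, and the points $k_p/p\in K$ would converge to $-\Lb(1)$.

\end{document}
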